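# On closed-set inequalities and $\ell_1$-embeddings for the $STSP$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most of the cutting planes used for the Symmetric Travelling Salesman Problem ($STSP$) are written in closed-set form, that is, their coefficients form an $\ell_1$-metric. The twisted comb constraints show that the natural metric form of a facet need not be of this kind, and a general metric on $n$ nodes can need distortion of order $\log n$ to embed in $\ell_1$.

We show that for the $STSP$ the dependence on $n$ disappears once a small loss is allowed. For every metric and every $0<\varepsilon\le 1$, the distances can be lowered to give a metric of $\ell_1$-distortion at most $8/\varepsilon$ whose optimal tour is shorter by at most a fraction $\varepsilon$. Distortion $\Omega(\log(1/\varepsilon))$ is sometimes necessary. As a consequence, suppose a point of the subtour polytope has all positive coordinates at least $\mu$ and violates a valid inequality with metric coefficients by a factor $1+\varepsilon$. Then it violates a closed-set inequality with $O(n/\mu)$ sets by a factor $1+\mu\varepsilon^2/130$.

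We also prove two limitations. The dependence on $\mu$ cannot be removed. Moreover, there are graph metrics for which one domino-parity constraint closes the whole gap left by the subtour bound, while all closed-set inequalities together, used without the degree equations, close a fraction $O(n^{-1/7})$ of it.

## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n\ge3$ nodes and let $c\in\mathbf R^E$. The $STSP$ asks for a Hamiltonian cycle, or *tour*, of least cost. We write $TOUR(c)$ for this cost and $STSP(n)$ for the convex hull of the tours. The subtour polytope $SEP(n)$ is given by

$$x(\delta(v))=2\quad\text{for all } v\in V,\tag{1}$$
$$x(\delta(S))\ge2\quad\text{for all } \emptyset\ne S\subsetneq V,\tag{2}$$
$$x_e\ge0\quad\text{for all } e\in E,\tag{3}$$

and $SUBT(c)$ is the minimum of $cx$ over it.

Branch and cut codes strengthen this relaxation with inequalities in *closed-set form*,

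$$\sum_S\lambda_S\,x(\delta(S))\ge\beta,\qquad \lambda\ge0.\tag{4}$$

The comb, clique tree, path, star and binested constraints, all built from handles and teeth, have this form [20]. It is also the form required by the code CONCORDE [2, 4].

The domino-parity ($DP$) constraints of Letchford [15] fit this pattern less well. Boyd, Cockburn and Vella [4] found them very effective as cutting planes, as did Cook, Espinoza and Goycoolea [5], and large families of them induce facets [22]. To pass them to CONCORDE, the authors of [4] added degree equations, at the price of many two-node sets. They also proved, by an argument about cuts, that the twisted comb constraints are not binested.

Adding degree equations puts any inequality into form (4). However, it inflates both sides, so a violation of ten per cent can become one that tends to zero with $n$. This raises the question studied here. How far from closed-set form can a valid inequality be, and how much is lost by insisting on that form?

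Every facet of $STSP(n)$ has a tight triangular form, whose coefficients are a metric [21]. Following Goemans [8], we measure the strength of an inequality in metric form by the ratio of its two sides. The general tool for comparing a metric with a sum of cuts is the theorem of Bourgain [3], which gives distortion $O(\log n)$. This is best possible [16]. The closest result we know which avoids the dependence on $n$ is due to Mendel and Naor [19]: every metric has a quotient on at least $(1-\varepsilon)n$ points whose distortion is bounded in terms of $\varepsilon$. That theorem controls the number of points lost, and not the length of tours.

Our main result, Theorem 3.1, is that every metric $c$ lies above a metric $\hat c$ of distortion at most $8/\varepsilon$ with $TOUR(\hat c)\ge(1-\varepsilon)TOUR(c)$. Thus every valid inequality in metric form is implied, up to a factor $1-\varepsilon$, by one whose distance from closed-set form does not depend on $n$. The proof fits an electrical network to $c$. We also prove a lower bound of order $\log(1/\varepsilon)$ on the distortion; the exact order remains open.

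In Section 4 we convert violated inequalities to closed-set form. For points of $SEP(n)$ whose positive coordinates are bounded below, such as half-integral points, a constant relative violation stays constant and $O(n)$ sets suffice. The conversion starts from a given violated inequality, so it is not a separation algorithm. (Even comb separation is NP-hard [6].)

In Section 5 we show that some condition on the coordinates is needed. We construct a point of $SEP(n)$ which violates a metric inequality by a fixed factor, although all its cut values are arbitrarily close to those of a convex combination of tours. In Section 6 we show that a single $DP$-constraint can close a gap which all closed-set inequalities together, without the degree equations, leave almost untouched. The next section contains the definitions, and we end this one with some notation.

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $\delta_S$ be its incidence vector. We say $S$ *splits* the pairs in $\delta(S)$. We write $E(A:B)$ for the set of edges between $A$ and $B$. For a set or multiset $D$ of edges, $x(D)=\sum_{e\in D}x_e$. Multigraphs on $V$ are identified with their incidence vectors.

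## 2 Metrics, Closed-Set Inequalities and DP-constraints

**Definition** A *metric* is a non-negative vector in $\mathbf R^E$ which satisfies the triangle inequality. An *$\ell_1$-metric* is a non-negative combination of the vectors $\delta_S$. A metric $c$ has *distortion at most $M$* if $d\le c\le Md$ for some $\ell_1$-metric $d$.

Thus the valid closed-set inequalities are the inequalities $dx\ge\beta$ with $d$ an $\ell_1$-metric and $\beta\le TOUR(d)$.

**Definition** A *walk* is a connected spanning multigraph in which all degrees are even.

If $c$ is a metric, shortcutting shows that every walk costs at least $TOUR(c)$. Also, $SUBT(c)$ is then unchanged if the equations (1) are dropped [9].

**Definition** For a metric $c$, the *closed-set bound* $CS(c)$ is the minimum of $cx$ over all $x\ge0$ which satisfy every valid closed-set inequality.

As in [8], the degree equations are not imposed here. With them every valid inequality would be available. We have $SUBT(c)\le CS(c)\le TOUR(c)$.

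We write $x\succeq y$ if $x(\delta(S))\ge y(\delta(S))$ for all $S\subseteq V$.

**Proposition 2.1** *If $x\ge0$ and $x\succeq y$ for some convex combination $y$ of walks, then $x$ satisfies every valid closed-set inequality.*

**Proof** For an $\ell_1$-metric $d$ we have $dx\ge dy\ge TOUR(d)$. $\square$

**Definition** A *domino* is a pair $(A,B)$ of disjoint non-empty node sets with $A\cup B\ne V$. Its *compartments* are $A$, $B$ and $V\setminus(A\cup B)$.

Take an odd number $p$ of dominoes $(A_i,B_i)$. Let $F$ be an edge set such that the edges lying in an odd number of the sets $F,E(A_1:B_1),\dots,E(A_p:B_p)$ form a cut. Let $m_{uv}$ count the dominoes for which $u$ and $v$ lie in different compartments. The *$DP$-constraint*

$$mx+x(F)\ge3p+1\tag{5}$$

is valid for $STSP(n)$ [15]; this way of writing it is from [4].

## 3 Reducing the Distortion of a Metric

**Theorem 3.1** *For every metric $c$ there is an $\ell_1$-metric $r\le c$ such that, for every $M\ge1$ and every walk $W$,*

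$$\sum_{e\in W}\min\{c_e,Mr_e\}\ \ge\ TOUR(c)-\frac8M\,SUBT(c).\tag{6}$$

*Consequently, for $0<\varepsilon\le1$ there is a metric $\hat c\le c$ of distortion at most $8/\varepsilon$ with $TOUR(\hat c)\ge(1-\varepsilon)TOUR(c)$.*

We construct $r$ in Section 3.1 and prove (6) in Section 3.2.

### 3.1 Fitting an Electrical Network

Let $w\ge0$ be a vector of conductances on $E$ with connected support. The *weight* of a forest is the product of its conductances, and $\kappa(w)$ is the total weight of the spanning trees. A *2-forest* is a spanning forest with two components.

Fix a root $q\in V$. For a 2-forest $\Phi$, let $S(\Phi)$ be the node set of the component not containing $q$, and let $\lambda(\Phi)$ be the weight of $\Phi$ divided by $\kappa(w)$. Kirchhoff's formula says that the vector of effective resistances is

$$r=\sum_\Phi\lambda(\Phi)\,\delta_{S(\Phi)}.\tag{7}$$

In particular $r$ is an $\ell_1$-metric, and $r_e=\partial\log\kappa(w)/\partial w_e$ for all $e\in E$.

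The next lemma follows from a known formula for counting 2-forests [13, 17]. We include the derivation.

**Lemma 3.2** $\displaystyle\sum_{e}w_er_e^2\le4\sum_\Phi\lambda(\Phi)$.

**Proof** Delete the row and column of $q$ from the weighted Laplacian matrix. Let $\Gamma$ be the inverse of the result, extended by a zero row and column for $q$. The all-minors matrix tree theorem and Jacobi's identity for minors of an inverse give two facts:

(i) the 2-forests with $v\in S(\Phi)$ have total $\lambda$-value $\Gamma_{vv}$;

(ii) the 2-forests whose tree on $S(\Phi)$ contains the edge $uv$ have total $\lambda$-value $w_{uv}(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2)$.

For (ii), note that deleting $uv$ leaves a forest with three components, containing $q$, $u$ and $v$ respectively. A tree has one more node than it has edges, so

$$\sum_\Phi\lambda(\Phi)=\sum_v\Gamma_{vv}-\sum_{uv\in E}w_{uv}(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2).$$

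For $e=uv$ put $\alpha_e=\Gamma_{uu}-\Gamma_{uv}$ and $\beta_e=\Gamma_{vv}-\Gamma_{uv}$, so that $r_e=\alpha_e+\beta_e$. For $u\ne q$ we have $\sum_vw_{uv}(\Gamma_{uu}-\Gamma_{uv})=1$. Therefore $\sum_v\Gamma_{vv}=\sum_{e=uv}w_e(\alpha_e\Gamma_{uu}+\beta_e\Gamma_{vv})$. Substituting gives

$$\sum_\Phi\lambda(\Phi)=\sum_ew_e(\alpha_e^2-\alpha_e\beta_e+\beta_e^2)\ge\frac14\sum_ew_e(\alpha_e+\beta_e)^2.\qquad\square$$

We choose $w$ by maximizing a log-determinant. This program and its optimality conditions are known in statistics, where they describe maximum likelihood estimation under total positivity [14, 26].

**Lemma 3.3** *Let $c$ be a metric with all entries positive. There are conductances $w$, with connected support, such that $r\le c$ and $\sum_ew_ec_e^2\le2\,SUBT(c)$.*

**Proof** Maximize $\log\kappa(w)-cw$ over $w\ge0$. The function tends to $-\infty$ when $\kappa(w)\to0$ or $\|w\|\to\infty$, so the maximum is attained at some $w$ with connected support. The partial derivatives there are $r_e-c_e$. Hence $r_e\le c_e$ for all $e$, with equality when $w_e>0$.

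For any $x\in SEP(n)$, equation (7) and Lemma 3.2 now give

$$cx\ge rx\ge2\sum_\Phi\lambda(\Phi)\ge\frac12\sum_ew_er_e^2=\frac12\sum_ew_ec_e^2.\qquad\square$$

### 3.2 Repairing a Walk

A single distance $c_{uv}$ may be far larger than $r_{uv}$. Nevertheless, a collection of pairs with small total resistance can be connected cheaply.

We use the following theorem on Steiner forests [1, 10]. Let $D$ be a collection of node pairs, and let $z\ge0$ satisfy $z(\delta(S))\ge1$ whenever $S$ splits a pair of $D$. Then some forest of cost at most $2cz$ connects the two nodes of each pair.

**Lemma 3.4** *Let $c$, $w$ and $r$ be as in Lemma 3.3, and let $D$ be any multiset of edges. There is a forest which connects the two ends of each edge of $D$ and costs at most $2\sqrt{2\,SUBT(c)\,r(D)}$.*

**Proof** We may assume $D\neq\emptyset$. For $uv\in D$, let $i^{uv}$ be the unit electrical current from $u$ to $v$. Its energy $\sum_{e:w_e>0}(i^{uv}_e)^2/w_e$ equals $r_{uv}$. Put

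$$z_e=\max_{uv\in D}|i_e^{uv}|.$$

A unit of current crosses every cut which separates $u$ from $v$, so $z$ satisfies the condition above. By the Cauchy–Schwarz inequality,

$$(cz)^2\le\Big(\sum_ew_ec_e^2\Big)\Big(\sum_{e:w_e>0}\frac{z_e^2}{w_e}\Big)\le2\,SUBT(c)\,r(D).\qquad\square$$

**Proof of Theorem 3.1** Suppose first that $c$ is positive, and take $r$ from Lemma 3.3. Given a walk $W$, let $D$ be the multiset of its edges with $Mr_e<c_e$. Let $T$ be the forest given by Lemma 3.4.

Join the ends of each edge of $D$ by their path in $T$. Form $T'$ by taking an edge of $T$ once if it lies on an odd number of these paths, and twice otherwise. Then $T'$ has the same degree parities as $D$, and it connects the ends of each edge of $D$. So $W-D+T'$ is a walk, and

$$TOUR(c)\le c(W-D)+4\sqrt{2\,SUBT(c)\,r(D)}\le c(W-D)+Mr(D)+\frac8M\,SUBT(c).$$

The last step is the inequality between the arithmetic and geometric means. This proves (6).

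If $c$ has zero entries, add $\theta>0$ to every entry and let $\theta\to0$. The resulting vectors $r$ are bounded and the $\ell_1$-metrics form a closed cone, so any limit point has the required properties.

Finally, let $M=8/\varepsilon$ and let $\hat c$ be the shortest path metric for the edge lengths $\min\{c_e,Mr_e\}$. These lengths are at least $r_e$, and $r$ is a metric. Hence $r\le\hat c\le Mr$ and $\hat c\le c$. Replacing each edge of an optimal tour for $\hat c$ by a shortest path gives a walk, so (6) yields $TOUR(\hat c)\ge TOUR(c)-\varepsilon\,SUBT(c)\ge(1-\varepsilon)TOUR(c)$. $\square$

### 3.3 A Lower Bound on the Distortion

**Theorem 3.5** *For all sufficiently small $\varepsilon>0$ there is a metric $c$ such that every metric $\hat c\le c$ with $TOUR(\hat c)\ge(1-\varepsilon)TOUR(c)$ has distortion $\Omega(\log(1/\varepsilon))$.*

**Proof** Let $\nu$ be the graph metric of a bounded-degree expander on $V_0=\{v_1,\dots,v_k\}$. It has distortion $\Omega(\log k)$ [16]. Choose a cyclic sequence $\phi_1,\dots,\phi_t$ in $V_0$, with $t=k(k-1)$, in which consecutive terms are distinct and every pair of nodes occurs consecutively. Put $\nu_j=\nu(\phi_j,\phi_{j+1})$, $\Sigma=\sum_j\nu_j$ and $\Lambda=\Sigma+1$.

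Start with the complete graph on $V_0$ with lengths $\nu$. Add the following *long* edges, with all indices read cyclically:

(i) for each $i$, a path from $v_i$ to $v_{i+1}$ through two new nodes, with three edges of length $\Lambda$;

(ii) a cycle on new nodes $q_1,\dots,q_t$, in which $q_jq_{j+1}$ has length $\Lambda+\nu_j$;

(iii) the spokes $q_j\phi_j$, of length $\Lambda$.

Let $c$ be the shortest path metric. Then $TOUR(c)$ is the least length of a walk in this graph.

Shrinking $V_0$ leaves $k$ triangles and a wheel on $t+1$ nodes, all sharing one node. So a walk uses at least $N=3k+t+1$ long edges. If it uses more, its length exceeds $N\Lambda+\Sigma$.

If it uses exactly $N$, these are the paths (i), the cycle (ii) less one edge $q_jq_{j+1}$, and the spokes at $q_j$ and $q_{j+1}$. They have total length $N\Lambda+\Sigma-\nu_j$, and odd degree exactly at $\phi_j$ and $\phi_{j+1}$. The cheapest way to complete them to a walk is to add the edge $\phi_j\phi_{j+1}$. Hence $TOUR(c)=N\Lambda+\Sigma=O(k^5)$, and every pair in $V_0$ is an edge of some optimal walk, with $c=\nu$ on that pair.

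Choose $k=\Theta(\varepsilon^{-1/5})$ so that $\varepsilon\,TOUR(c)\le1/2$. Evaluating $\hat c$ on these optimal walks shows that $\nu-1/2\le\hat c\le\nu$ on $V_0$. Thus $\nu/2\le\hat c\le\nu$ there, and $\hat c$ has distortion $\Omega(\log k)$. $\square$

## 4 Converting a Violated Inequality to Closed-Set Form

We combine Theorem 3.1 with the two-node sets used in [4]. We also use a theorem of Newman and Rabinovich [23]: for every $\ell_1$-metric $r$ on $n$ nodes there is a non-negative combination $r'$ of $O(n)$ vectors $\delta_S$ with $r/2\le r'\le r$.

**Theorem 4.1** *Let $x^*\in SEP(n)$ have all positive coordinates at least $\mu$. Suppose that $TOUR(c)\ge(1+\varepsilon)cx^*>0$ for some metric $c$ and some $0<\varepsilon\le1$. Then there is a valid closed-set inequality $ax\ge\beta$, with $O(n/\mu)$ sets, such that*

$$\beta\ge\Big(1+\frac{\mu\varepsilon^2}{130}\Big)ax^*>0.$$

**Proof** Put $L=cx^*$ and $M=16/\varepsilon$. Take $r$ from Theorem 3.1 and let $d=2Mr'$, so that $Mr\le d\le(32/\varepsilon)c$. Let $g_e=\max\{d_e-c_e,0\}$ if $x^*_e>0$, and $g_e=0$ otherwise.

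We have $d_e-g_e\ge\min\{c_e,Mr_e\}$ for all $e$, and $SUBT(c)\le L$. By (6), every tour $x$ satisfies $(d-g)x\ge(1+\varepsilon/2)L$. On the other hand, $(d-g)x^*\le L$.

The degree equations give $x(\delta(\{u,v\}))=4-2x_{uv}$. So the closed-set inequality

$$dx+\sum_{uv\in E}\frac{g_{uv}}2\,x(\delta(\{u,v\}))\ \ge\ \Big(1+\frac\varepsilon2\Big)L+2g(E)$$

is valid, and its left side at $x^*$ is at most $L+2g(E)$. That value is positive by (2). Since $g(E)\le dx^*/\mu\le32L/(\varepsilon\mu)$, the ratio of the two sides is at least

$$1+\frac{\varepsilon/2}{1+64/(\varepsilon\mu)}\ge1+\frac{\mu\varepsilon^2}{130}.$$

Finally $x^*(E)=n$, so $x^*$ has at most $n/\mu$ positive coordinates. $\square$

## 5 Cut Values Do Not Determine Tours

The following theorem shows that the violation in Theorem 4.1 cannot be bounded in terms of $\varepsilon$ alone. The constant $\gamma$ is small, and we do not compute it.

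**Theorem 5.1** *There is an absolute constant $\gamma>0$ with the following property. For every $0<\eta<1$ there are $n$, a metric $c$, and points $x\in SEP(n)$ and $y\in STSP(n)$ such that*

*(a) $|x(\delta(S))-y(\delta(S))|\le\eta\,y(\delta(S))$ for all $S\subseteq V$;*

*(b) $cx=SUBT(c)$ and $TOUR(c)\ge(1+\gamma)cx$.*

By Proposition 2.1, $x/(1-\eta)$ satisfies every valid closed-set inequality, and so $CS(c)\le SUBT(c)/(1-\eta)$.

### 5.1 Two Ingredients

Let $q$ be a large prime, $t=q^2$, $I=\{\pm1\}^t\times\{1,\dots,t\}$ and $N=|I|$. We call the elements of $I$ *variables*. A *dictator* is one of the $2t$ assignments $(u,b)\mapsto\sigma u_a$, where $\sigma=\pm1$ and $1\le a\le t$. The first ingredient is a sampled version of Kalai's not-all-equal test [12].

**Lemma 5.2** *There are an absolute constant $0<\varepsilon_0\le1/100$ and a list of $O(N)$ triples of variables such that:*

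*(a) no dictator is constant on a listed triple;*

*(b) if a partial assignment of signs omits at most $\varepsilon_0N/6$ variables and is not constant on any fully assigned listed triple, then it agrees with some dictator on at least $49N/50$ variables.*

**Proof** Draw a random triple $(u^1,b^1),(u^2,b^2),(u^3,b^3)$ as follows. The $b^k$ are uniform, each $(u^1_a,u^2_a,u^3_a)$ is uniform over the six non-constant sign patterns, and all these choices are independent. No dictator is constant on such a triple.

Suppose $f:I\to\{\pm1\}$ is constant on the triple with probability $\pi$. Let $\bar f(u)$ be the average of $f(u,b)$ over $b$, and let $W_k$ be the sum of the squares of the Fourier coefficients of $\bar f$ of degree $k$. Since $\sum_kW_k\le1$,

$$\pi=\frac14+\frac34\sum_k\Big(-\frac13\Big)^kW_k\ \ge\ \frac29(1-W_1).$$

So $f$ is within mean square distance $9\pi/2$ of a linear form in $u$. The sign of that form is at least as close to it. By the theorem of Friedgut, Kalai and Naor [7], a $\pm1$-valued function on the cube within mean square distance $\theta$ of a linear form differs from some $\sigma u_a$ on a fraction $O(\theta)$ of the cube. Hence, for a small absolute constant $\varepsilon_0$, if $\pi\le\varepsilon_0$ then $f$ agrees with a dictator on at least $99N/100$ variables.

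Now list $hN$ independent random triples, where $h>2(\ln3)/\varepsilon_0^2$ is a fixed integer. Apply Hoeffding's inequality to each of the $3^N$ partial assignments. For some list, and for all partial assignments, the probability that a random triple is fully assigned and constant exceeds the corresponding fraction of the list by at most $\varepsilon_0/2$. Any completion of an assignment as in (b) then has $\pi\le\varepsilon_0/2+3\varepsilon_0/6=\varepsilon_0$, and (b) follows. $\square$

The second ingredient is the zig-zag product of Reingold, Vadhan and Wigderson [25], applied to the cube. Identify $\{1,\dots,t\}$ with $\mathbf F_q^2$. Let $A$ be the $t\times t$ matrix with entry $1/q$ at $((\alpha,\beta),(\alpha',\beta'))$ if $\beta+\beta'=\alpha\alpha'$, and entry $0$ otherwise. Let $J$ have all entries $1/t$.

The matrix $A$ is symmetric and stochastic, with $q$ positive entries in each row. The entries of $q^2A^2$ are $q$ on the diagonal, $1$ where $\alpha\ne\alpha'$, and $0$ elsewhere. Its eigenvalues on vectors with sum zero are therefore $q$ and $0$, and so $\|A-J\|\le q^{-1/2}$.

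Let $u^{(a)}$ be $u$ with coordinate $a$ negated, and let $\Pi$ be the matrix of the permutation $(u,a)\mapsto(u^{(a)},a)$ of $I$. Letting $A$ and $J$ act on the second coordinate, put $Z=A\Pi A$ and $Y=J\Pi J$. Both matrices are doubly stochastic with zero diagonal, and

$$\|Z-Y\|\le2q^{-1/2}.\tag{8}$$

The entry of $Y$ at $((u,b),(u',b'))$ is $1/t^2$ if $u'=u^{(a)}$ for some $a$, and $0$ otherwise. The entry of $Z$ is positive only if $u'=u^{(a)}$ for some $a$ with $A_{ba}>0$.

### 5.2 The Construction

We use a symmetric version of the cycle gadget of Noon and Bean [24].

**Definition** A *cluster* with $\ell$ labels is a cycle on $2\ell$ nodes whose edges are alternately *fixed* and *labelled*, with one labelled edge for each label. The *ends of a label* are the ends of its edge. To *traverse the cluster with a label* is to follow the Hamiltonian path obtained by deleting that edge.

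The node set $V$ is the disjoint union of the following clusters.

(i) Each variable $i$ has two clusters $X_i$ and $X_i'$, each with labels $+$ and $-$. In $X_i$, the ends of label $s$ are a *free node* and a *door*. In $X_i'$, they are a door and a *port* $v_i^s$.

(ii) Each listed triple $(i_1,i_2,i_3)$ has, for each sign $s$, a *clause cluster* with the three labels $(i_1,s)$, $(i_2,s)$, $(i_3,s)$.

The *station* $(i,s)$ consists of the doors of label $s$ in $X_i$ and $X_i'$, and both ends of every clause label $(i,s)$. An edge is *allowed* if it lies on a cluster cycle, or if it joins different clusters and is of one of three kinds: it lies within a station, it joins two free nodes, or it is $v_i^-v_j^+$ with $Z_{ij}>0$.

Let $\mathcal L$ consist of the single nodes, the node pairs of the fixed edges, and the node sets of the clusters. Then $|\mathcal L|=O(N)$. Let $c$ be $\sum_{S\in\mathcal L}\delta_S$, increased by $1$ on each edge which is not allowed. The single nodes give every triangle inequality a slack of $2$, so $c$ is a metric. Clearly $SUBT(c)\ge2|\mathcal L|$.

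The point $y$ is the expectation of the following random tour.

**Step 1** Choose a dictator $\sigma u_a$ uniformly. By Lemma 5.2(a), each clause cluster has a label $(i,s)$ for which $i$ has value $s$. Assign the cluster to one such label.

**Step 2** For each variable $i$, with value $s$, form a path as follows. Start at a free node, traverse $X_i$ with label $s$, traverse the clause clusters assigned to $(i,s)$, and traverse $X_i'$ with label $s$. This path ends at $v_i^s$ and contains both ports of $i$.

**Step 3** For each $u$ with $\sigma u_a=-1$, match the variables $(u,\cdot)$ to the variables $(u^{(a)},\cdot)$ uniformly at random. For each matched pair $i,j$ add the edge $v_i^-v_j^+$.

**Step 4** Join the resulting $N/2$ paths at their free ends, in uniformly random cyclic order and directions.

We have $y(v_i^-v_j^+)=Y_{ij}/2$. Define $x$ by replacing these values with $Z_{ij}/2$ and keeping all other values of $y$. Then $x$ uses only allowed edges.

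### 5.3 Proof of Theorem 5.1

*Part (a).* By taking complements, assume that $S$ contains $k\le N$ of the $2N$ ports. Let $\xi^-,\xi^+\in\{0,1\}^I$ record which ports $v_i^-$ and $v_i^+$ lie in $S$. The rows and columns of $Z-Y$ sum to zero, so

$$x(\delta(S))-y(\delta(S))=-(\xi^-)^T(Z-Y)\xi^+.\tag{9}$$

By (8), this has absolute value at most $q^{-1/2}k$.

Let $K$ be the set of variables with a port in $S$. Step 4 pairs up the variables. Given Steps 1 to 3, the partner of a variable is uniform over $N-2$ others. At most $N/2$ variables have both ports in $S$. So each $i\in K$ belongs, with probability at least $1/2$, to a pair having ports both inside and outside $S$. The stretch of the tour formed by such a pair contains an edge of $\delta(S)$, and these stretches are disjoint. Hence

$$y(\delta(S))\ge|K|/4\ge k/8.\tag{10}$$

This proves (a) when $8q^{-1/2}\le\eta$. We may assume $\eta\le1/3$.

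*The point $x$ lies in $SEP(n)$.* If $|K|\le1$, then (9) vanishes. This covers every set of $\mathcal L$, so $x$ satisfies (1) and $cx=2|\mathcal L|$.

If $|K|\ge2$, we claim that $y(\delta(S))\ge3$, which gives $x(\delta(S))\ge2$ by (a). For $|K|\ge12$ this is (10). Otherwise fix $i\in K$. Its partners in Steps 3 and 4 are uniform over $t^2$ and $N-2$ candidates respectively. For large $q$, with probability at least $1/2$ neither lies in $K$. In that event the tour crosses $\delta(S)$ at least four times, because $K$ contains a second variable. This proves the claim. Thus $x\in SEP(n)$ and $cx=SUBT(c)$.

*Every tour is expensive.* Let $\tau$ be a tour of cost $2|\mathcal L|+\Delta$, and suppose that $\Delta\le\varepsilon_0N/36$. Call a cluster *bad* if it meets an edge of $\tau$ which is not allowed, or if $\tau$ crosses its cut, or the cut of one of its fixed pairs, more than twice. There are at most $2\Delta$ bad clusters. The tour traverses every other cluster with some label, and leaves it at the two ends of that label by allowed edges.

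Call a variable $i$ *good* if none of $X_i$, $X_i'$ and the clause clusters involving $i$ is bad. All but at most $6\Delta\le\varepsilon_0N/6$ variables are good.

For a good $i$ and a sign $s$, consider the clusters which $\tau$ leaves at a node of station $(i,s)$. The edges of $\tau$ in the station form a graph on these clusters. In this graph each clause cluster has degree two, while $X_i$ and $X_i'$, if present, have degree one. There is no cycle, since a cycle would give a subtour. So the graph is empty or is a path from $X_i$ to $X_i'$.

It follows that $X_i$ and $X_i'$ are traversed with the same label $f(i)$, and that a clause cluster is traversed with label $(i,s)$ only if $f(i)=s$. A listed triple of good variables has a clause cluster for each sign, so $f$ is not constant on it. By Lemma 5.2(b), there is a dictator $\sigma u_a$ which agrees with $f$ on a set $I'$ of at least $49N/50$ good variables.

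At least $N/2-N/50$ variables $i=(u,b)$ in $I'$ have $f(i)=-1$. For each of them, $\tau$ contains an edge $v_i^-v_j^+$ with $Z_{ij}>0$. If $j\in I'$, then $f(j)=+1$, so $j$ is of the form $(u^{(a)},b')$ and $A_{ba}>0$. This is possible for at most $N/q$ variables $i$. The ports $v_j^+$ with $j\notin I'$ meet at most $2N/50$ edges of $\tau$. Therefore

$$\frac12-\frac1{50}\le\frac1q+\frac2{50},$$

which is false for $q\ge3$. Hence $\Delta>\varepsilon_0N/36$ for every tour. Since $|\mathcal L|=O(N)$, part (b) follows. $\square$

## 6 DP-constraints Which Closed-Set Inequalities Cannot Replace

In [4], cutting planes are compared by the fraction of the gap $TOUR(c)-SUBT(c)$ which they close. In this measure, one $DP$-constraint with many nested dominoes can outperform all closed-set inequalities together.

**Theorem 6.1** *For infinitely many $n$ there is an unweighted graph on $n$ nodes whose shortest path metric $c$ has the following properties, for some odd $p=\Theta(n)$:*

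*(a) $SUBT(c)=3p$ and $TOUR(c)=3p+1$;*

*(b) non-negativity and one $DP$-constraint imply $cx\ge3p+1$;*

*(c) $CS(c)\le3p+O(n^{-1/7})$.*

We build graphs $G_j$ with two *poles* $Q_0,Q_1$, together with edge values $x_j$ and a list of dominoes. The poles are joined by pieces of two kinds.

**Definition** A *plain path* is a path $Q_0\,a\,b\,Q_1$ through two new nodes. Its edges have value $1$, and its domino is $(\{a\},\{b\})$.

**Definition** A *branch on $G_j$* consists of two new copies $A,B$ of $G_j$, with poles $A_0,A_1$ and $B_0,B_1$, and the two paths $Q_0A_0B_0Q_1$ and $Q_1A_1B_1Q_0$. The six new edges have value $1/2$, and the four which meet $Q_0$ or $Q_1$ are its *pole edges*. Its dominoes are $(V(A),V(B))$ and those of the two copies.

Let $G_0$ consist of two plain paths. Let $G_{j+1}$ consist of two plain paths and eight branches on $G_j$. Each $G_j$ has an even number of dominoes, and is bipartite with its poles in opposite classes.

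To *use a branch openly* is to take one of its two paths, chosen uniformly. To *close it* is to take instead one of the triangles $Q_0A_0B_1$ and $Q_1A_1B_0$ of the complete graph, chosen uniformly. In both cases each pole edge is taken with probability $1/2$. The plain paths, a walk in each copy, and an open or closed use of each branch together form a walk, provided the number of open branches is even. Using all branches openly shows that $x_j$ is a convex combination of walks.

Let $e_j$ be the unit vector of the pair of poles of $G_j$. Let $b_j$ be the sum of the vectors $e_0$ over the $16^j$ copies of $G_0$ used to build $G_j$. The next lemma shows that spare capacity grows by a factor $24$ at each level, while the number of copies grows by a factor $16$.

**Lemma 6.2** *Let $\theta>0$ and $s_j=24^j\theta$. If $s_j\le1/224$, then there is a convex combination $y_j$ of walks on $V(G_j)$ with $x_j+\theta b_j\succeq y_j+s_je_j$.*

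**Proof** Take $y_0=x_0$. For the step from $j$ to $j+1$, let $y_{j+1}$ be the expectation of the following random walk. Take the plain paths, and in each copy a random walk with expectation $y_j$. With probability $2s_j$, close all eight branches. Otherwise use all of them openly; then choose a pole and two branches uniformly, and replace their two edges at that pole by one shortcut edge. The result is still connected, through the other pole and the plain paths.

Fix a node set $S$, and consider the value on $\delta(S)$ of $x_{j+1}+\theta b_{j+1}-y_{j+1}$. Ignore the shortcut at first. By induction, one branch contributes at least $s_j$ times

$$\delta_S(A_0A_1)+\delta_S(B_0B_1)+\big[\delta_S(A_0B_0)+\delta_S(A_1B_1)-\delta_S(A_0B_1)-\delta_S(A_1B_0)\big].\tag{11}$$

The bracket is zero unless $S$ splits both $A_0A_1$ and $B_0B_1$. If it splits both, (11) equals $4$ when $S$ splits $A_0B_0$, and $0$ otherwise. So (11) is never negative. The shortcut can only increase the value. This settles the case in which $S$ does not split $Q_0Q_1$.

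Suppose $S$ splits $Q_0Q_1$. In a branch with no pole edge in $\delta(S)$, the nodes $A_0,B_1$ lie on the side of $Q_0$ and $A_1,B_0$ on the side of $Q_1$, so (11) equals $4$. If there are six such branches, the value is at least $24s_j=s_{j+1}$.

Otherwise three branches have a pole edge in $\delta(S)$, and two of these edges meet the same pole. This pair of edges is shortcut with probability $(1-2s_j)\cdot\frac12\cdot\frac1{28}\cdot\frac14\ge\frac1{448}$, which removes two crossings. So the value is at least $1/224\ge s_{j+1}$. $\square$

**Proof of Theorem 6.1** Let $G$ consist of two plain paths and $113$ branches on $G_k$. Let $x$ be its vector of edge values and $p$ its number of dominoes. Then $p$ is odd, $G$ is bipartite, and both $n$ and $p$ are $\Theta(16^k)$.

Each edge of $G$ has its ends in different compartments of exactly one domino, and the edges belonging in this way to one domino have total value $3$. Hence $cx=3p$. The vector $m$ of (5) is a metric which equals $1$ on the edges of $G$, so $m\le c$. It is half the sum of the cut vectors of the $3p$ compartments, so $SUBT(c)\ge3p$.

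The vector $x$ satisfies (2). This is clear for a set which divides a copy of $G_k$ or the cycle formed by the two top plain paths. Shrinking each of these leaves triangles with unit values on a common node, which handles the remaining sets. Thus $SUBT(c)=3p$.

Let $F=\{e: m_e\not\equiv c_e \pmod 2\}$. Modulo $2$, the vector $c$ is a cut because $G$ is bipartite, and $m$ is the sum of the sets $E(A_i:B_i)$ and the cuts $\delta(A_i\cup B_i)$ over all dominoes. So $F$ satisfies the condition for (5). The coefficients of (5) are at most those of $c$, which proves (b).

Using all branches openly, except for closing one top branch, gives a walk of cost $3p+1$, since $A_0B_1$ and $A_1B_0$ have length $2$. This completes (a).

For (c), choose $\theta$ so that $s_k=1/226$. Let $b$ be the sum of the vectors $b_k$ over the $226$ copies of $G_k$. Take the two top plain paths and a walk with expectation $y_k$ in each copy. Close one uniformly chosen top branch, and use the other $112$ openly. Let $y$ be the expectation of this walk.

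Each top branch is closed with probability $1/113=2s_k$. By Lemma 6.2 and the non-negativity of (11), we have $x+\theta b\succeq y$. The poles of a copy of $G_0$ are at distance at most $3$, so Proposition 2.1 gives

$$CS(c)\le3p+3\cdot226\cdot16^k\theta=3p+3(2/3)^k.$$

Since $\log(3/2)/\log16>1/7$, this proves (c). $\square$
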